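# Unique Equilibrium in the Privacy-Aware Keynesian Beauty Contest When the Observer Knows the State

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the privacy-aware Keynesian Beauty Contest of Elzayn and Schutzman, agents with Gaussian signals try to match a state and each other. They also pay for the precision, or the negative entropy, of an observer's belief about their signals. We find all Nash equilibria when, as in the formal definitions of that model, strategies are disclosed and the observer knows the state. For all interior payoff weights there is exactly one equilibrium among all randomized strategies with finite second moment, and it is linear with Gaussian noise. This holds even for heterogeneous agents on undirected networks. In the symmetric game we obtain a closed form, which corrects the previously stated equilibrium and shows that the price of privacy stays bounded as the concern for privacy grows. The assumption on the observer cannot be dropped. Under the precision measure, if the equilibrium uses private signals at all, any Gaussian noise in the observer's knowledge of the state creates a second, nonlinear equilibrium.

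## 1 Introduction

A public forecast is evidence about what the forecaster knows. An analyst wants her price target to be accurate and close to the consensus, but she may not want competitors to reconstruct her research from it. Without a trusted curator she must decide how much to give away, and her decision changes what the other analysts should do.

Elzayn and Schutzman [3] model this situation by adding a privacy term to the beauty contest of Morris and Shin [10]. Their main theorem asserts that there is a symmetric equilibrium in which every agent plays her classical action plus independent noise.

Adding noise is only one way to hide a signal. An agent could round it, announce only its sign, or randomize more on some signals than on others. If her peers do so, the coordination motive gives her a reason to imitate them. We ask which of these behaviors can occur in equilibrium.

### 1.1 Our results

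Throughout, signals are Gaussian, actions have finite second moments, strategies are disclosed after play, and the weights on guessing and on privacy lie in $(0,1)$.

Theorem 1 shows that if the observer knows the state, the game has **exactly one Nash equilibrium**. We do not assume that strategies are linear, symmetric or continuous, or that noise is additive. Agents may differ in their signal quality, payoff weights and privacy measures, and they may interact on any undirected weighted network.

The equilibrium is linear with Gaussian noise, but it differs from the profile in Theorem 1 of [3], which is not an equilibrium (Claim 1). In the symmetric game, agents put strictly less weight on their private signals than they would without privacy concerns. Beyond an explicit threshold they ignore those signals. Consequently the price of privacy is bounded in the privacy weight (Section 4).

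The displayed definitions of privacy in [3] condition on the state, while the accompanying prose also suggests less informed observers. Theorem 2 treats such observers in the symmetric game. A linear Gaussian equilibrium still exists. However, under the precision measure and below the threshold, uniqueness fails whenever the observer sees only the agent's action and a noisy Gaussian signal of the state.

### 1.2 Related Work

#### 1.2.1 Economics

The closest work is [3], from which we take the model and both prices of privacy. It does not address uniqueness among general strategies. Without privacy, uniqueness in quadratic Gaussian settings is classical [10, 11]. Our use of one objective shared by all players goes back to Radner's theory of teams [11].

A related literature charges agents for acquiring information. Ui [13] finds the symmetric, jointly normal equilibria under a mutual information cost. There is one when the slope of the best response is at most $1/2$, and there can be three otherwise. Rigos [12] characterizes equilibria in continuous strategies for non-Gaussian priors. Our cost is different because it conditions on the state, and our uniqueness result covers every slope below one.

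#### 1.2.2 Privacy and Information Theory

Linear policies in Gaussian privacy games between a sender and a receiver are studied in [1, 4, 6]. We use the standard device of comparing a policy with a Gaussian policy that has the same moments. This identifies best responses to linear opponents, but it does not by itself rule out equilibria in which everyone is nonlinear.

For that we adapt the rotation of two independent copies, used by Lieb [9] and by Geng and Nair [5] to identify Gaussian optimizers. Lau, Nair and Yao [7] use related ideas to prove uniqueness of local maximizers in log-determinant problems. Here the rotation becomes a unilateral deviation, and we show that it contracts a potential at a first-order rate.

## 2 Framework and Model

### 2.1 The Keynesian Beauty Contest

There are $n\ge2$ players and a state $s$. Player $i$ chooses $\theta_i\in\mathbb R$ and receives
$$u_i=-\alpha_i(\theta_i-s)^2-(1-\alpha_i)\Big(\theta_i-\sum_jP_{ij}\theta_j\Big)^2,\qquad \alpha_i\in(0,1).$$
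Here $P_{ij}=G_{ij}/\sum_lG_{il}$, where $G$ is symmetric and nonnegative and has a positive off-diagonal entry in each row. The *symmetric game* of [3] has identical players and $P_{ij}=1/n$.

Define
$$D_i=\alpha_i+(1-\alpha_i)(1-P_{ii})^2,\qquad a_i=\frac{\alpha_i}{D_i},\qquad r_{ij}=\frac{(1-\alpha_i)(1-P_{ii})P_{ij}}{D_i}\quad(j\ne i),$$
and $r_{ii}=0$. Then
$$\sum_jr_{ij}=1-a_i<1,\qquad \pi_ir_{ij}=\pi_jr_{ji},\qquad\text{where }\ \pi_i=\frac{D_i\sum_lG_{il}}{(1-\alpha_i)(1-P_{ii})}.\tag{1}$$

### 2.2 Information Structure

All expectations are conditional on the public signal $y$, given which $s\sim N(y,\sigma^2)$. Player $i$ observes $x_i$, which is $s$ plus independent $N(0,w_i)$ noise. The positive variances $\sigma^2$ and $w_i$ are called $\sigma_y^2$ and $\sigma_x^2$ in [3]. Payoffs are translation invariant, so all calculations take $y=0$. We write $V_i=\sigma^2+w_i$ and $\gamma_i=\sigma^2/V_i$.

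A *strategy* $K_i$ is any Markov kernel from $x_i$ to $\theta_i$ with $\mathbb E\theta_i^2<\infty$. Players randomize independently, and we identify kernels that agree for almost every signal.

We write $\mathbb E_t$ and $\operatorname{Var}_t$ for moments given $s=t$. These are finite for every $t$, because the ratio $\Lambda_t(x)$ of the $N(t,w_i)$ density to the $N(0,V_i)$ density is bounded in $x$. The *mean action* is $g_i(t)=\mathbb E_t\theta_i$. Norms and inner products of functions of the state are taken in $L^2(N(0,\sigma^2))$.

### 2.3 Privacy-Awareness

After play, the actions and the kernels actually used are disclosed. For a random variable $X$ of finite variance, let
$$F(X)=1/\operatorname{Var}X\quad\text{(precision)}\qquad\text{or}\qquad F(X)=-h(X)\quad\text{(entropy)},$$
where $h$ is differential entropy, equal to $-\infty$ for laws without a density. We write $F(X\mid Y)$ for $F$ applied to the conditional law. On a Gaussian of variance $v$, the value of $F$ is
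$$f(v)=1/v\qquad\text{or}\qquad f(v)=-\tfrac12\log(2\pi ev).$$
In both cases $f$ is strictly convex and decreasing, and we set $f(0)=\infty$.

**Definition 1 (Privacy loss).** Each player $i$ uses one of these two measures, $F_i$. Her privacy loss is $C_i=\mathbb E\,F_i(x_i\mid s,\theta_i)$.

These are Definitions 2 and 3 of [3], signed so that leakage is a cost. Once $s$ is known, the other players' signals and actions say nothing more about $x_i$. We may therefore suppose that the observer sees those too.

**Fact 1.** Both measures have the following properties.

- (a) $F(X)\ge f(\operatorname{Var}X)$.
- (b) $\mathbb EF(X\mid Y)\le\mathbb EF(X\mid Y,Y')$.
- (c) If $X,X'$ are independent and $c^2+d^2=1$, then $F(cX+dX')\le c^2F(X)+d^2F(X')$.

For precision, (a) is an equality, while (b) and (c) follow from variance decompositions and the convexity of $1/v$. For entropy, (a) says that Gaussians maximize entropy, (b) says that conditioning reduces it, and (c) is Lieb's form of the entropy power inequality [2, 8].

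## 3 The Extended Game

### 3.1 Defining the Extended Game

Player $i$ chooses her kernel to maximize $(1-\beta_i)\mathbb Eu_i-\beta_iC_i$, where $\beta_i\in(0,1)$. A Nash equilibrium is a profile in which every kernel is optimal among all strategies. After expanding $u_i$ and discarding terms she cannot affect, she minimizes
$$L_i=\mathbb E\theta_i^2-2\,\mathbb E\Big[\theta_i\Big(a_is+\sum_jr_{ij}\theta_j\Big)\Big]+\lambda_iC_i,\qquad\lambda_i=\frac{\beta_i}{(1-\beta_i)D_i}.\tag{2}$$
A constant action has finite loss, so $C_i<\infty$ in any equilibrium.

In the symmetric game we drop subscripts and put $r=1-a$. The equilibrium weight on the private signal without privacy concerns is
$$\kappa=\frac{a\sigma^2}{a\sigma^2+w},$$
which satisfies $\kappa=\gamma(a+r\kappa)$. This weight cannot persist when privacy matters.

**Claim 1.** *In the symmetric game, no profile $\theta_i=\kappa x_i+(1-\kappa)y+\eta_i$ with independent additive noises $\eta_i$ is an equilibrium.*

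*Proof.* Suppose it is. Since $C_i<\infty$, we have $\nu=\operatorname{Var}\eta_i>0$. Let player $i$ multiply $\theta_i-\mathbb E\theta_i$ by $c>0$. This changes no posterior. Up to a constant, her loss becomes $(1-c)^2\kappa^2V+c^2\nu$. Its derivative at $c=1$ is $2\nu>0$, so a slight contraction is profitable. ∎

The argument applies whether or not the observer knows $s$. The discrepancy with [3] arises because the calculation there evaluates the privacy term at the variance of the noise, whereas the posterior also depends on the weight on $x_i$.

To describe the equilibrium, for $b>0$ let $v_i(b)$ minimize $b^2v+\lambda_if_i(v)$ over $v\in(0,w_i]$. Put $\psi_i(b)=b\,(1-v_i(b)/w_i)$. Explicitly,
$$\psi_i(b)=\Big(b-\frac{\sqrt{\lambda_i}}{w_i}\Big)_+\ \text{ for precision},\qquad\psi_i(b)=\Big(b-\frac{\lambda_i}{2bw_i}\Big)_+\ \text{ for entropy}.$$
Consider the system
$$k_i=\psi_i(b_i),\qquad k_i+\frac{b_iw_i}{\sigma^2}=a_i+\sum_jr_{ij}k_j.\tag{3}$$

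**Theorem 1.** *Consider the game of Section 2, with $\alpha_i,\beta_i\in(0,1)$ and the state-informed observer of Definition 1. System (3) has a unique solution with $k_i\in[0,1]$ and $b_i>0$. The game has exactly one Nash equilibrium. In it, player $i$ uses the strategy $K_i^*$ given by*
$$\theta_i=k_ix_i+(1-k_i)y+\eta_i,\qquad\eta_i\sim N(0,\nu_i),\qquad\nu_i=k_i(b_i-k_i)w_i,$$
*with $\eta_i$ independent of everything else.*

*Proof outline.* Section 3.2 gives the full proof in four steps.

1. We solve (3) (Lemma 1).
2. We assign each strategy a nonnegative gap in every state (Lemma 2). The loss separates into this gap and a quadratic in the mean actions (Lemma 3), which gives existence.
3. We rotate an arbitrary strategy toward $K_i^*$ and show that its gap contracts (Lemma 4).
4. The rotation moves mean actions only slightly (Lemma 5). It follows that at any other profile some player gains by rotating alone.

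**Corollary 1 (Symmetric game).** *Let $D=\alpha+(1-\alpha)(1-1/n)^2$, $a=\alpha/D$ and $\lambda=\beta/((1-\beta)D)$. Under precision,*
$$k=\kappa\Big(1-\frac{\sqrt\lambda}{a\sigma^2}\Big)_+,\qquad\nu=k\sqrt\lambda.$$
*Under entropy,*
$$k=\Big(1-\frac{1-\kappa}2\Big(1+\sqrt{1+\frac{2\lambda}{\kappa w}}\Big)\Big)_+,\qquad\nu=\frac{\lambda wk}{2a\sigma^2(1-k)}.$$
*In both cases $k<\kappa$. Everyone plays exactly $y$ if and only if $\lambda\ge a^2\sigma^4$ under precision, or $\lambda\ge2a^2\sigma^4/w$ under entropy.*

*Proof.* The solution of (3) is symmetric because it is unique. The second equation becomes $bw=a\sigma^2(1-k)$. Substitute this into the first and solve for $k$. ∎

In the *infinite game*, identical players are indexed by $[0,1]$. A profile is a measurable family of kernels with $\int\mathbb E\theta_j^2\,dj<\infty$, and the average action is defined to be $\int g_j(s)\,dj$.

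**Proposition 1.** *With the observer of Definition 1, the infinite game has exactly one equilibrium. It is given by Corollary 1 with $D=1$.*

Omitted proofs appear in Appendix A.

### 3.2 Solving the Extended Game

**Lemma 1 (Parameters).** *System (3) has a unique solution with $k\in[0,1]^n$ and all $b_i>0$.*

*Proof.* The map $b\mapsto\psi_i(b)+bw_i/\sigma^2$ is an increasing bijection of $(0,\infty)$. A right-hand side $T>0$ in (3) therefore determines $b_i>0$ and $k_i\in[0,T)$. Both summands are nondecreasing in $b$, so $k_i$ is a 1-Lipschitz function of $T$. By (1), the resulting map of $[0,1]^n$ into itself is a contraction in the maximum norm. ∎

When discussing one player we drop her index and write $v=v_i(b_i)$. For a strategy $K$, define
$$z(t)=g(t)-kt,\qquad\Delta(t)=\operatorname{Var}_t(\theta-bx)+\lambda\,\mathbb E_tF(x\mid\theta)-b^2v-\lambda f(v).$$
Conditional laws inside $\mathbb E_t$ are also conditioned on $s=t$. We call $\Delta$ the *gap*.

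**Lemma 2 (The gap).** *Every strategy has $\Delta(t)\ge0$ for all $t$. The strategy $K^*$ has $z\equiv\Delta\equiv0$. Conversely, if $z(s)=\Delta(s)=0$ almost surely, then $K=K^*$.*

*Proof.* Let $\bar v=\mathbb E_t\operatorname{Var}_t(x\mid\theta)\le w$. Fact 1(a) and Jensen's inequality give $\mathbb E_tF(x\mid\theta)\ge f(\bar v)$. By the law of total variance,
$$\Delta(t)\ge\operatorname{Var}_t\big(\mathbb E_t[\theta-bx\mid\theta]\big)+\big[b^2\bar v+\lambda f(\bar v)-b^2v-\lambda f(v)\big].\tag{4}$$
The bracket is nonnegative by the definition of $v$.

Under $K^*$, the pair $(x,\theta)$ is Gaussian given $s=t$, so (4) is an equality. Also $\operatorname{Var}_t\theta=kbw$ and $\operatorname{Cov}_t(x,\theta)=kw$. Hence $\theta-bx$ is independent of $\theta$ given $s=t$, and $\bar v=w(1-k/b)=v$. Both conclusions also hold when $k=0$. Thus $\Delta\equiv0$, and clearly $z\equiv0$.

Now suppose $z(s)=\Delta(s)=0$ almost surely. By (4),
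$$\mathbb E[\,bx-\theta-(b-k)s\mid\theta,s\,]=0.\tag{5}$$
Write $s=\gamma x+\zeta$, where $\zeta\sim N(0,\gamma w)$ is independent of $(x,\theta)$. The characteristic function $\chi(p,q)=\mathbb Ee^{\mathrm i(px+q\theta)}$ is continuously differentiable. Multiply (5) by $e^{\mathrm i(ps/\gamma+q\theta)}$ and take expectations. Using $\mathbb E[\zeta e^{\mathrm ip\zeta/\gamma}]=\mathrm ipw\,\mathbb Ee^{\mathrm ip\zeta/\gamma}$, we obtain
$$\partial_q\chi-\ell\,\partial_p\chi=(b-k)wp\,\chi,\qquad\ell=b-(b-k)\gamma.$$
Along each line $q\mapsto(p_0-\ell q,q)$ this is a linear ordinary differential equation with initial value $\chi(p_0,0)=e^{-Vp_0^2/2}$. These lines cover the plane, so (5) determines the law of $(x,\theta)$. Since $K^*$ also satisfies (5), we have $K=K^*$. ∎

**Lemma 3 (Separability).** *For every profile, up to terms that do not depend on $K_i$,*
$$L_i=\|z_i\|^2-2\sum_jr_{ij}\langle z_i,z_j\rangle+\mathbb E\Delta_i(s).\tag{6}$$

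*Proof.* Actions are independent given $s$, so $\mathbb E[\theta_i\theta_j]=\langle g_i,g_j\rangle$ for $j\ne i$. For a single player, $\mathbb E[\theta s]=\gamma\,\mathbb E[\theta x]$, and therefore
$$\mathbb E\operatorname{Cov}_s(\theta,x)=\mathbb E[\theta(x-s)]=\frac w{\sigma^2}\langle g,s\rangle.$$
It follows that
$$\mathbb E\theta^2=\|g\|^2+\mathbb E\operatorname{Var}_s(\theta-bx)+\frac{2bw}{\sigma^2}\langle g,s\rangle-b^2w.$$
Substituting into (2) gives, up to a constant,
$$L_i=\|g_i\|^2-2\Big\langle g_i,\ \Big(a_i-\frac{b_iw_i}{\sigma^2}\Big)s+\sum_jr_{ij}g_j\Big\rangle+\mathbb E\Delta_i(s).$$
By (3), the second argument of the inner product equals $k_is+\sum_jr_{ij}z_j$. Completing the square gives (6). ∎

If all opponents use $K_j^*$, then (6) is $\|z_i\|^2+\mathbb E\Delta_i(s)$. By Lemma 2, $K_i^*$ is the unique best response. This proves existence.

For uniqueness we need a deviation that is useful against arbitrary opponents. We will repeatedly use the inequality
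$$\mathbb EH(cs)\le c^{-1}\,\mathbb EH(s)\qquad(H\ge0,\ 0<c<1).\tag{7}$$
It holds because the $N(0,c^2\sigma^2)$ density is at most $c^{-1}$ times the $N(0,\sigma^2)$ density.

**Definition 2 (Rotated strategy).** Fix $c\in(0,1)$ and $d=\sqrt{1-c^2}$. On seeing $x$, the player privately draws $\xi\sim N(0,w)$ and forms
$$x'=cx+d\xi,\qquad x''=dx-c\xi.$$
She independently draws $\theta'\sim K(\cdot\mid x')$ and $\theta''\sim K^*(\cdot\mid x'')$, and plays $\theta=c\theta'+d\theta''$. We call this kernel $K^c$.

This construction does not use the state. Applying (7) to the conditional second moment of the action under $K$ shows that $\mathbb E(\theta')^2<\infty$. Thus $K^c$ is a strategy.

**Lemma 4 (Contraction).** *For every $t$, the strategy $K^c$ satisfies*
$$z^c(t)=c\,z(ct),\qquad\Delta^c(t)\le c^2\Delta(ct).$$

*Proof.* Given $s=t$, the variables $x'$ and $x''$ are independent, with laws $N(ct,w)$ and $N(dt,w)$. Hence $(x',\theta')$ and $(x'',\theta'')$ are independent. They are distributed as the play of $K$ in state $ct$ and the play of $K^*$ in state $dt$. In particular $g^c(t)=cg(ct)+d^2kt$, which gives the first claim.

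Since $x=cx'+dx''$,
$$\operatorname{Var}_t(\theta-bx)=c^2\operatorname{Var}_t(\theta'-bx')+d^2\operatorname{Var}_t(\theta''-bx'').$$
The variables $x',x''$ remain independent after further conditioning on $(\theta',\theta'')$. Facts 1(b) and 1(c) therefore give
$$\mathbb E_tF(x\mid\theta)\le\mathbb E_tF(x\mid\theta',\theta'')\le c^2\,\mathbb E_tF(x'\mid\theta')+d^2\,\mathbb E_tF(x''\mid\theta'').$$
So $\Delta^c(t)$ is at most $c^2\Delta(ct)$ plus $d^2$ times the gap of $K^*$ in state $dt$. The latter gap is zero. ∎

**Lemma 5 (Small displacement).** *There is a constant $A$, depending only on $\sigma^2$ and $w$, such that for every strategy and every $c\in[1/2,1)$,*
$$\|z^c-z\|^2\le A(1-c)^2\,\mathbb E(\theta-kx)^2,$$
*where the expectation is under $K$.*

*Proof of uniqueness in Theorem 1.* Take any equilibrium and define
$$H(t)=\sum_i\pi_i\big(z_i(t)^2+\Delta_i(t)\big)-\sum_{i,j}\pi_ir_{ij}z_i(t)z_j(t).$$
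By (1),
$$H=\sum_i\pi_i\big(a_iz_i^2+\Delta_i\big)+\frac12\sum_{i,j}\pi_ir_{ij}(z_i-z_j)^2\ge0.\tag{8}$$
Equilibrium losses are finite, so the potential $\Phi=\mathbb EH(s)$ is finite.

Let $H^c$ and $\Phi^c$ be the same quantities when every player uses $K_i^c$. Lemma 4 gives $H^c(t)\le c^2H(ct)$. By (7) and (8),
$$\Phi^c\le c\,\Phi.\tag{9}$$

Let $\delta_i$ be the change in $L_i$ when player $i$ alone switches to $K_i^c$. In equilibrium $\delta_i\ge0$. With $e_i=z_i^c-z_i$, Lemma 3 gives
$$\delta_i=\|z_i^c\|^2-\|z_i\|^2-2\sum_jr_{ij}\langle e_i,z_j\rangle+\mathbb E\Delta_i^c(s)-\mathbb E\Delta_i(s).$$
Sum these with weights $\pi_i$. The symmetry in (1), followed by (9) and Lemma 5, yields
$$0\le\sum_i\pi_i\delta_i=\Phi^c-\Phi+\sum_{i,j}\pi_ir_{ij}\langle e_i,e_j\rangle\le-(1-c)\Phi+O\big((1-c)^2\big).\tag{10}$$
Dividing by $1-c$ and letting $c\uparrow1$ gives $\Phi=0$. By (8), $z_i(s)=\Delta_i(s)=0$ almost surely for every $i$. Lemma 2 now gives $K_i=K_i^*$. ∎

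### 3.3 Less Informed Observers

We now change the conditioning in Definition 1 in two ways.

- A *noisy observer* sees $\theta_i$ and $W_i=s+\varepsilon_i$. The error $\varepsilon_i$ is centered Gaussian, has the same positive variance for all $i$, and is independent of $(s,x_i,\theta_i)$. An example is an opponent who uses her own signal, $W_i=x_j$.
- An *end-of-game opponent* sees one signal $x_j$, with $j\ne i$, and all actions.

**Theorem 2.** *Consider the finite symmetric game with $\alpha,\beta\in(0,1)$.*

1. *For either observer and either privacy measure, there is a symmetric linear equilibrium with Gaussian noise. Under precision, the profile of Corollary 1 is such an equilibrium.*
2. *Under precision, if $\lambda<a^2\sigma^4$, then for every noisy observer there is also a symmetric equilibrium whose mean action is not an affine function of the state.*

The reason for part 2 is that a player can add an oscillation of frequency $\omega$ to her mean action at a cost proportional to $e^{-\omega^2\operatorname{Var}(x_i\mid W_i)}$, up to polynomial factors. If everyone does so, the coordination gain is proportional to $e^{-\omega^2\operatorname{Var}(x_i\mid s)}$. At high frequencies the gain is larger, however small the observer's error.

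## 4 Price of Privacy

We return to the symmetric game and the observer of Definition 1. Since the equilibrium is unique, the two prices of privacy from [3] require no equilibrium selection. Both follow from the identity
$$\operatorname{Var}(\theta_i\mid s)=kbw=a\sigma^2k(1-k).\tag{11}$$
The last expression, with $\kappa$ in place of $k$, also gives the conditional variance in the game without privacy.

### 4.1 The Agents' Cost

The agents' price of privacy, $\mathrm{PoP}$, is the ratio of the equilibrium values of $\mathbb Eu_i$ with and without privacy concerns.

**Corollary 2 (Agents' price).** *Let $\epsilon_n=(1-\alpha)(n-1)/(n^2D)$. Then*
$$\mathrm{PoP}=\frac{(1-k)(1+\epsilon_nk)}{(1-\kappa)(1+\epsilon_n\kappa)}.$$
*This is nondecreasing in $\beta$, and $1<\mathrm{PoP}\le1+a\sigma^2/w$.*

*Proof.* By (11),
$$-\mathbb Eu_i=\alpha\sigma^2(1-k)^2+\Big(\alpha+(1-\alpha)\frac{n-1}n\Big)\operatorname{Var}(\theta_i\mid s)=\alpha\sigma^2(1-k)(1+\epsilon_nk).$$
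This is strictly decreasing in $k$ because $0<\epsilon_n<1$. By Corollary 1, $k\in[0,\kappa)$ is nonincreasing in $\beta$. Finally, $1/(1-\kappa)=1+a\sigma^2/w$. ∎

**Proposition 2.** *In the infinite game, $\mathrm{PoP}=(1-k)/(1-\kappa)$. Under precision, this equals*
$$1+\frac1w\min\Big\{\sqrt{\frac\beta{1-\beta}},\ \alpha\sigma^2\Big\}.$$

*Proof.* Repeat the calculation with $(n-1)/n$ replaced by $1$ and $D=1$, and apply Proposition 1. ∎

The price computed in [3] diverges as $\beta\to1$. In equilibrium it stays bounded, because a sufficiently concerned agent simply repeats the public signal.

### 4.2 The Aggregator's Cost

An aggregator estimates $s$ by averaging $N$ players' actions. Her price of privacy is the ratio of her mean squared errors with and without privacy concerns.

**Corollary 3 (Aggregator's price).** *We have*
$$\mathrm{PoP}_{\rm agg}=\frac{(1-k)(1-k+ak/N)}{(1-\kappa)(1-\kappa+a\kappa/N)}.$$
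*In the infinite game, $\mathrm{PoP}_{\rm agg}\to\mathrm{PoP}^2>1$ as $N\to\infty$.*

*Proof.* Her error is $(1-k)^2\sigma^2+\operatorname{Var}(\theta_i\mid s)/N$. Apply (11) and Proposition 2. ∎

Averaging removes the agents' independent noise, but their common shift toward $y$ remains.

## 5 Discussion and Future Directions

When the observer knows the state, linearity and Gaussian noise are consequences of equilibrium. Theorem 2 shows that under the precision measure this conclusion can fail if the observer knows slightly less. We have not determined whether uniqueness survives a noisy observer under the entropy measure.

Two other extensions would need new arguments. On a directed network, the symmetry used in (10) can fail. For a state of dimension $m$, the factor in (7) becomes $c^{-m}$, so our estimate gives a strict contraction only when $m=1$.

## References

1. E. Akyol, C. Langbort and T. Başar. Privacy constrained information processing. arXiv:1510.03495, 2015.
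2. A. Dembo, T. Cover and J. Thomas. Information theoretic inequalities. *IEEE Trans. Inf. Theory* 37, 1991.
3. H. Elzayn and Z. Schutzman. Price of privacy in the Keynesian beauty contest. *ACM EC*, 2019. arXiv:1905.00844.
4. F. Farokhi, H. Sandberg, I. Shames and M. Cantoni. Quadratic Gaussian privacy games. arXiv:1509.05497, 2015.
5. Y. Geng and C. Nair. The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages. *IEEE Trans. Inf. Theory* 60, 2014.
6. E. Kazıklı, S. Gezici and S. Yüksel. Quadratic privacy-signaling games and the MMSE information bottleneck problem for Gaussian sources. arXiv:2005.05743, 2020.
7. C. W. Lau, C. Nair and C. Yao. Uniqueness of local maximizers for some non-convex log-determinant optimization problems using information theory. *IEEE ISIT*, 2022.
8. E. Lieb. Proof of an entropy conjecture of Wehrl. *Comm. Math. Phys.* 62, 1978.
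9. E. Lieb. Gaussian kernels have only Gaussian maximizers. *Invent. Math.* 102, 1990.
10. S. Morris and H. S. Shin. Social value of public information. *Amer. Econ. Rev.* 92, 2002.
11. R. Radner. Team decision problems. *Ann. Math. Statist.* 33, 1962.
12. A. Rigos. The normality assumption in coordination games with flexible information acquisition. *J. Econ. Theory* 203, 2022.
13. T. Ui. Impacts of public information on flexible information acquisition. arXiv:2204.09250, 2022.

## A Omitted Proofs

### Proof of Lemma 5

Let $M=\mathbb E(\theta-kx)^2$. We have $z(t)=\mathbb E[(\theta-kx)\Lambda_t(x)]$. The map $t\mapsto\Lambda_t$ is continuously differentiable into $L^2(N(0,V))$, with $\partial_t\Lambda_t=(x-t)\Lambda_t/w$. Completing the square in the Gaussian integrals gives
$$\mathbb E\Lambda_t^2+\mathbb E(\partial_t\Lambda_t)^2\le A_0(1+t^2)e^{t^2/(2\sigma^2+w)},$$
where $A_0$ depends only on $\sigma^2$ and $w$. So $z$ is continuously differentiable, and by Cauchy–Schwarz,
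$$z(t)^2+z'(t)^2\le A_0M(1+t^2)e^{t^2/(2\sigma^2+w)}.\tag{12}$$
Since $2\sigma^2+w>2\sigma^2$, the function $Z(t)=z(t)+tz'(t)$ satisfies $\|Z\|^2\le A_1M$ for a similar constant $A_1$.

Now $\partial_c[cz(ct)]=Z(ct)$. Minkowski's inequality and (7) give
$$\|z^c-z\|\le\int_c^1\|Z(\tau\,\cdot)\|\,d\tau\le(1-c)c^{-1/2}\|Z\|.$$
The lemma follows with $A=2A_1$. ∎

### Proof of Proposition 1

Lemmas 2, 4 and 5 concern one player and are unchanged. With $\bar z=\int z_j\,dj$, the loss in Lemma 3 becomes
$$\|z_i\|^2-2r\langle z_i,\bar z\rangle+\mathbb E\Delta_i(s).$$
When $\bar z=0$, the unique best response is $K^*$. This gives existence.

In any equilibrium, comparison with $K^*$ gives $\mathbb E\Delta_i(s)\le2r\langle z_i,\bar z\rangle-\|z_i\|^2\le\|\bar z\|^2$. Hence
$$H=\int(z_i^2+\Delta_i)\,di-r\bar z^2$$
has finite expectation $\Phi$. Also $H\ge a\int z_i^2\,di\ge0$, so (9) holds as before.

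Integrating the unilateral changes gives (10) with cross term $r\|\int e_i\,di\|^2$. This term is $O((1-c)^2)$ by Lemma 5 and $\int\mathbb E\theta_i^2\,di<\infty$. Therefore $\Phi=0$ and $\bar z=0$, and every player uses $K^*$. ∎

### Proof of Theorem 2, part 1

Fix a player. Let $W$ denote what her observer sees besides her action, and suppose $(x,W)$ is jointly Gaussian. Put $w_1=\operatorname{Var}(x\mid W)\in[w,V]$.

Given any $K$, let $K^G$ be the strategy $\theta=\theta_0+k'x+\eta$, with $\eta\sim N(0,\nu')$, that gives $(x,\theta)$ the same first two moments. Because $\mathbb E[W\mid x,\theta]$ is linear in $x$, the first two moments of $(x,\theta,W)$ also agree. The expected posterior variance under $K$ is at most the error of the best affine predictor, which is the posterior variance under $K^G$. Fact 1(a) and Jensen's inequality give
$$C(K)\ge C(K^G)=f\Big(\frac1{1/w_1+q}\Big),\qquad q=\frac{k'^2}{\nu'},\tag{13}$$
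with $q=0$ if $k'=0$.

If the opponents' mean action is $k''s$, the player minimizes $\mathbb E(\theta-\mu x)^2+\lambda C$, where $\mu=\gamma(a+rk'')$. By (13) it suffices to consider affine Gaussian strategies. For fixed $q$, the best one plays $\mu$ times the posterior mean of $x$ given a signal of $x$ with Gaussian noise of precision $q$. Its slope is $\mu J(q)$, where $J(q)=qV/(1+qV)$, and its loss is
$$\frac{\mu^2}{1/V+q}+\lambda f\Big(\frac1{1/w_1+q}\Big).\tag{14}$$
In the variable $v'=1/(1/w_1+q)\in(0,w_1]$, this is
$$\frac{\mu^2v'}{1-(1/w_1-1/V)v'}+\lambda f(v'),$$
which is strictly convex and diverges as $v'\to0$. So the optimal $q$ is unique, and it is continuous and bounded as a function of $(\mu,w_1)\in[0,1]\times[w,V]$.

Let all opponents use such a strategy with precision $q$ and multiplier $\mu(q)=\gamma a/(1-\gamma rJ(q))\in(0,1)$. Then the player's own multiplier is also $\mu(q)$, and $(x,W)$ is Gaussian for both observers. For the noisy observer $w_1$ is constant. For the end-of-game opponent,
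$$w_1=w+\Big(\frac1{\sigma^2}+\frac1w+\frac{(n-2)q}{1+qw}\Big)^{-1}.$$
The best-response precision is thus a bounded continuous map of $[0,\infty)$ into itself. It has a fixed point, which gives an equilibrium.

Under precision, $w_1$ enters (14) only through the additive constant $\lambda/w_1$. The best linear response is therefore the same as when $W=s$, so the profile of Corollary 1 is an equilibrium. ∎

### Proof of Theorem 2, part 2

Here $k>0$, $\nu=k\sqrt\lambda$, $r>0$ and $w_1>w$. For a strategy $K$, let $\hat x$ and $\hat v$ be the posterior mean and variance of $x$ given $(\theta,W)$. Define
$$\Psi(K)=\mathbb E\theta^2-2a\,\mathbb E[\theta s]-r\|g\|^2+\lambda C(K).$$
If all opponents use $K_0$, with mean action $g_0$, then the loss from $K$ is
$$L(K)=\Psi(K)+r\|g-g_0\|^2-r\|g_0\|^2.\tag{15}$$
Hence any minimizer of $\Psi$ is a symmetric equilibrium. We show that a minimizer exists and that its mean action cannot be affine.

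**Step 1: a minimizer exists.** Since $\Psi\ge a\big(\mathbb E\theta^2-2\sigma\sqrt{\mathbb E\theta^2}\big)$, a minimizing sequence has bounded second moments. Along a subsequence, the laws of $(x,\theta)$ converge weakly. The limit has the same $x$-marginal and finite second moment, so it defines a strategy. The laws of $(x,\theta,W)$ also converge, because $W$ is $\gamma x$ plus independent Gaussian noise.

Along this subsequence, $\mathbb E\theta^2$ is lower semicontinuous, and $\mathbb E[\theta s]=\gamma\,\mathbb E[\theta x]$ converges by uniform integrability. The functions $g(t)=\mathbb E[\theta\Lambda_t(x)]$ converge pointwise, and they converge in norm by (12) and dominated convergence.

For the privacy term, we use
$$C(K)=\sup_{R,S}\ \mathbb E\big[2R-R^2(x-S)^2\big],\tag{16}$$
where $R,S$ range over bounded continuous functions of $(\theta,W)$. Each expectation is at most $\mathbb E[2R-R^2\hat v]\le\mathbb E[1/\hat v]$. Conversely, take $R=\min(1/\hat v,N)$ and $S=\hat x$ on $\{|\hat x|\le N\}$, and $R=S=0$ elsewhere. The expectation is then at least $\mathbb ER$, which increases to $C(K)$ as $N\to\infty$. Bounded almost sure approximation by continuous functions proves (16).

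Each expectation in (16) converges along the subsequence, since the law of $x$ is fixed. So $C$ is lower semicontinuous, and the limit minimizes $\Psi$.

**Step 2: affine mean actions do no better than $K^*$.** If $g$ is affine, it is determined by $\mathbb E\theta$ and $\mathbb E[\theta s]$, so $K^G$ has the same mean action. By (13),
$$\Psi(K)\ge\Psi(K^G)=a\theta_0^2+(w+a\sigma^2)k'^2-2a\sigma^2k'+\nu'+\frac{\lambda k'^2}{\nu'}+\frac\lambda{w_1}.$$
Minimizing first over $\nu'$ gives $\nu'=|k'|\sqrt\lambda$. The remaining expression is minimized at $\theta_0=0$ and $k'=k$. Thus $\Psi(K)\ge\Psi(K^*)$.

**Step 3: an exact formula for the cost of deviating.** Let the opponents use $K^*$, and write $\mathbb E^*$ for expectation when the player also uses $K^*$. The observer's posterior is then $N(x^*,v_1)$, where
$$\frac1{v_1}=\frac1{w_1}+\frac{k^2}\nu,\qquad x^*=v_1\Big(\frac{k\theta}\nu+\frac{\mathbb E[x\mid W]}{w_1}\Big).$$
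Regard $x^*$ as a fixed linear function of $(\theta,W)$. With $B=\sqrt\lambda/v_1$, we have $Bx^*=\theta+B'W$ for a constant $B'$. Every strategy satisfies $\mathbb E[\theta W]=\gamma\,\mathbb E[\theta x]$, so
$$B^2\,\mathbb E(x-x^*)^2=\mathbb E\theta^2-2(B-B'\gamma)\,\mathbb E[\theta x]+\text{const}.$$

Under $K^*$, the residual $x-x^*$ is orthogonal to $\theta$. Together with Corollary 1, this gives
$$B-B'\gamma=\frac{\mathbb E^*\theta^2}{\mathbb E^*[\theta x]}=k+\frac{\sqrt\lambda}V=\gamma(a+rk).$$
Hence $L(K)=B^2\,\mathbb E(x-x^*)^2+\lambda\,\mathbb E[1/\hat v]+\text{const}$. Conditioning on $(\theta,W)$ and using $\lambda=B^2v_1^2$, we obtain
$$L(K)-L(K^*)=B^2\,\mathbb E\Big[(\hat x-x^*)^2+\frac{(\hat v-v_1)^2}{\hat v}\Big].\tag{17}$$

**Step 4: an oscillation does better than $K^*$.** For $\omega>0$, put
$$m_0=\frac\omega k,\qquad m_1=-\frac{k\omega w_1}\nu,\qquad p=\omega-km_1=\frac{\omega w_1}{v_1}.$$
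Then $m_1^2\nu-p^2v_1=-\omega^2w_1$. With $\eta=\theta-kx$, define the bounded function
$$\phi=e^{m_1^2\nu/2}\cos(\omega x+m_1\eta)-e^{m_0^2\nu/2}\cos(\omega x+m_0\eta).$$
Integrating over $\eta\sim N(0,\nu)$ gives
$$\mathbb E^*[\phi\mid x]=0,\qquad\mathbb E^*[\theta\phi\mid x]=\nu(m_0-m_1)\sin\omega x=\sqrt\lambda\,p\sin\omega x.$$
So $K_\epsilon=(1+\epsilon\phi)K^*$ is a strategy whenever $\epsilon>0$ and $\epsilon\sup|\phi|\le1/2$. Its mean action is $g_\epsilon(t)=kt+\epsilon\sqrt\lambda\,p\,e^{-\omega^2w/2}\sin\omega t$, and therefore
$$\|g_\epsilon-ks\|^2=\tfrac12\epsilon^2\lambda p^2e^{-\omega^2w}\big(1-e^{-2\omega^2\sigma^2}\big).\tag{18}$$

Let $U=x-x^*$, which under $K^*$ is $N(0,v_1)$ given $(\theta,W)$. The arguments of the two cosines in $\phi$ are $px+m_1\theta$ and $m_0\theta$. The second is constant given $(\theta,W)$, so only the first contributes to the following Gaussian integrals:
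$$\big|\mathbb E^*[\phi U\mid\theta,W]\big|\le pv_1e^{-\omega^2w_1/2},\qquad\big|\mathbb E^*[\phi(U^2-v_1)\mid\theta,W]\big|\le p^2v_1^2e^{-\omega^2w_1/2}.$$
The posterior under $K_\epsilon$ is the posterior under $K^*$ reweighted by $1+\epsilon\phi$, with normalizing constant at least $1/2$. Put $\delta=\epsilon e^{-\omega^2w_1/2}$. For fixed $\omega$ and sufficiently small $\epsilon$, it follows that, uniformly in $(\theta,W)$,
$$|\hat x-x^*|\le2\delta pv_1,\qquad|\hat v-v_1|\le(2\delta+4\delta^2)p^2v_1^2\le3\delta p^2v_1^2\le v_1/2.$$
By (17), $L(K_\epsilon)-L(K^*)\le\lambda\delta^2p^2(4+18p^2v_1)$. Combining this with (15) and (18),
$$\Psi(K_\epsilon)-\Psi(K^*)\le\epsilon^2\lambda p^2\Big[(4+18p^2v_1)e^{-\omega^2w_1}-\frac r2\big(1-e^{-2\omega^2\sigma^2}\big)e^{-\omega^2w}\Big].$$
Since $w_1>w$ and $p$ is linear in $\omega$, the bracket is negative for large $\omega$. Fix such an $\omega$ and then take $\epsilon$ small. This gives $\min\Psi<\Psi(K^*)$. By Step 2, the equilibrium from Step 1 has a mean action that is not affine. ∎
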